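\documentclass{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\DeclareMathOperator\arctanh{arctanh}
\DeclareMathOperator\diag{diag}
\DeclareMathOperator\spr{spr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eb}{\overline{e}}
\newcommand{\lb}{\overline{\lambda}}
\newcommand{\al}{\underline{\alpha}}
\newcommand{\au}{\overline{\alpha}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{\LARGE \bf A Short Proof of Almost Sure Stability for Box-Quantized Networked Control Systems Under State-dependent Markovian Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper revisits the bound of Hu and Tamba on the \emph{maximum allowable transmission interval} (MATI) of a nonlinear system controlled over a state-dependent Markov channel. In their model, the plant state stays in a quantization box whose radius is driven by the Markov chain of data rates alone. Under their Lyapunov assumption, with a sign misprint corrected, this reduces the stability analysis to a scalar estimate and the powers of one matrix. The resulting proof gives their \emph{almost sure asymptotic stability} theorem in full, without its quadratic bounds and for a larger MATI. Their companion theorem on \emph{asymptotic stability in expectation} is false as stated, as a scalar example shows. Under its hypotheses, this paper proves instead that $\E\,\alpha(|x(t)|)$ has a class $\mathcal{KL}$ bound for some $\alpha\in\mathcal K_\infty$. The bound for $\E|x(t)|$ is recovered under two additional growth conditions, both of which hold in the quadratic case.
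\end{abstract}

\section{Introduction}

\subsection{Background and Motivation}
A networked control system (NCS) that uses a fading wireless link must transmit often enough to make up for periods of low data rate. Hu and Tamba \cite{HT} quantified this requirement for a \emph{state-dependent Markov channel} (SD-MC), whose transitions depend on the environment and on the transmission power. Their main stability result is an explicit MATI bound, stated in two forms. Theorem 4.3 of \cite{HT} asserts asymptotic stability in expectation (ASE) under a general Lyapunov assumption. Theorem 4.5 asserts almost sure asymptotic stability (ASAS) when that assumption holds with quadratic bounds. These theorems supply the constraint in their co-design problem. All references to \cite{HT} below concern the arXiv version.

The argument in \cite{HT} treats the plant and the estimation error as a feedback loop. It joins their Lyapunov functions through a Riccati equation and quotes the flow estimate from \cite{CTN}. It then propagates a vector of expectations across the jumps, and passes to almost sure convergence through exponential stability and a Borel--Cantelli argument from \cite{HWOKG}.

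This paper observes that the loop is already open. The quantizer of \cite{HT} confines the error to a box, and the radius of that box does not depend on the plant state. The radius can therefore be estimated \emph{with the plant state frozen at zero}, where the coupling term vanishes. What remains is to integrate the Lyapunov inequality of the plant.

\subsection{Related Work}
The MATI formula and its Riccati proof are due to Carnevale, Teel and Ne\v{s}i\'c \cite{CTN}. Ren et al.\ \cite{Ren} carry the emulation approach over to random dropouts and obtain stability in probability from the theory of stochastic hybrid systems. These works concern scheduling protocols without a quantization box, to which the present argument does not apply. Box quantizers were placed in the emulation framework by Ne\v{s}i\'c and Liberzon \cite{NL}.

The closest precedents for the present proof come from control with limited information. Liberzon and Hespanha \cite{LH} first shrink the box and then appeal to input-to-state stability (ISS) of the plant. De Persis \cite{DP} treats integral ISS plants, and the principle that an input of finite energy yields a converging state goes back to Sontag \cite{Sontag}. Spectral radius conditions for Markovian data rates appear, for linear plants, in the work of Minero, Coviello and Franceschetti \cite{MCF}. Hu and Lemmon \cite{HL} study box quantizers over state-dependent fading channels.

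The cascade viewpoint and the spectral radius computation are thus known. The step added here is Lemma \ref{lem:radius}, which extracts the needed bounds on the radius from the Lyapunov assumption of \cite{HT}.

\subsection{Contributions}
The results concern the model of \cite{HT} as recalled in Section \ref{sec:system}: the box contains the state, the data rates form a Markov chain, and the vector fields are continuous. Assumption \ref{ass} is in force throughout.
\begin{itemize}
\item The ASAS theorem of \cite{HT} is proved without a Riccati equation or a joint Lyapunov function. Its quadratic bounds are not needed, and its MATI condition is replaced by a weaker one.
\item The ASE theorem of \cite{HT} cannot be proved as stated. Section \ref{sec:ex1} gives a system that meets all of its hypotheses and has $\E|x(t_k)|\to\infty$.
\item Under those hypotheses, the same proof gives ASE with $|x|$ replaced by $\alpha(|x|)$ for some $\alpha\in\mathcal K_\infty$. It gives ASE itself under the two growth conditions \eqref{eq:growth}. The first of them cannot be omitted. Whether the second can is not settled here.
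\end{itemize}

Sections \ref{sec:system} and \ref{sec:problem} set out the model and the problem, and Section \ref{sec:main} states the results. Section \ref{sec:examples} contains examples and Section \ref{sec:conclusion} the conclusions. The two longer proofs are in Section \ref{sec:app}.

\emph{Notations:} The maximum norm of a vector is $|x|$. For a matrix, $\|A\|$ is the largest absolute row sum and $\spr(A)$ is the spectral radius. Class $\mathcal K_\infty$ consists of the increasing homeomorphisms of $\mathbb R_{\ge0}$. A finite function $\beta(b,t)\ge0$ is of class $\mathcal{KL}$ if it is nondecreasing in $b$, nonincreasing in $t$, and tends to zero both as $b\to0$ and as $t\to\infty$. If continuity and strict monotonicity are wanted, $\beta$ can be replaced by its majorant
\[
b\exp(-t)+\int_1^2\!\!\int_0^1\beta(ub,\max\{t-v,0\})\,dv\,du .
\]

\section{System Framework}
\label{sec:system}
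This section recalls the model in \cite[Section II]{HT}.

\subsection{Plant, Quantizer and Remote Controller}
The plant $\dot x=f(x,u)$ is driven by $u=\kappa(\hat x)$, and the estimate obeys $\dot{\hat x}=f(\hat x,u)$ between transmissions. Transmissions occur at given instants $0=t_0<t_1<\cdots$, with $t_k\to\infty$ and $t_{k+1}-t_k\le T$.

The quantizer maintains a box with center $\hat x$ and radius $\xi$. At time $t_k$ it subdivides this box according to the data rate $R_k$ and keeps the sub-box in which $x$ lies. With $e=x-\hat x$, the closed loop flows according to
\begin{equation}
\label{eq:flow}
\dot x=\tilde f(x,e),\qquad \dot e=g_e(x,e),\qquad \dot\xi=g_\xi(\xi).
\end{equation}
Here $\tilde f(x,e)=f(x,\kappa(x-e))$ and $g_e(x,e)=\tilde f(x,e)-\tilde f(x-e,0)$, and all three fields are continuous. At each $t_k$, the state $x$ is unchanged and
\begin{equation}
\label{eq:jump}
e^+=J_e(k,x,e,\xi,R_k),\qquad \xi^+=2^{-R_k}\xi .
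\end{equation}
The field $g_\xi$ is introduced in \cite[Section II-B]{HT} precisely to keep the state inside the box, so that
\begin{equation}
\label{eq:box}
|e(t)|\le\xi(t)\qquad\text{for all }t\ge0.
\end{equation}
This property is part of the model, since the transmitted symbol is undefined without it. Section \ref{sec:ex2} shows that no proof can dispense with it.

\subsection{Environment and SD-MC Model}
The rates take values in $\{r_1,\dots,r_{M_R}\}\subset\mathbb Z_{\ge0}$. In environment state $s$ and at power level $p$, the channel passes from $r_j$ to $r_i$ with probability $P_{ij}(s,p)$. As in the proof of \cite[Theorem 4.3]{HT}, a joint policy $\mu$ selects $(s,p)$ with probability $\mathbb P(s,p\,|\,r_j)$ when the current rate is $r_j$. Then $\{R_k\}$ is a Markov chain that passes from $r_j$ to $r_i$ with probability
\begin{equation}
\label{eq:chain}
\overline P_{ij}(\mu)=\sum_{s,p}P_{ij}(s,p)\,\mathbb P(s,p\,|\,r_j).
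\end{equation}
The policy and the law of $R_0$ are fixed but arbitrary.

\section{Problem Formulation}
\label{sec:problem}
Let $b_0=\max\{|x(0)|,\xi(0)\}$. By \eqref{eq:box}, this is the norm of the whole initial state.

\begin{definition}[Stochastic Stability]
\label{def:ss}
The system \eqref{eq:flow}--\eqref{eq:chain} is called
\begin{itemize}
\item[\textbf{E}] \emph{ASE} if there is $\beta\in\mathcal{KL}$ such that $\E|x(t)|\le\beta(b_0,t)$ for all $t\ge0$ and all sufficiently small $b_0$;
\item[\textbf{P}] \emph{ASAS} if $x(t)\to0$ almost surely from every initial state.
\end{itemize}
\end{definition}

\begin{remark}
The definition in \cite{HT} writes $|x(0)|$ in place of $b_0$, while the proof there uses the whole initial state. The latter reading is needed, because an initial estimation error can move the plant away from $x(0)=0$. The counterexample in Section \ref{sec:ex1} applies to both readings.
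\end{remark}

\begin{problem}[Stability Problem]
Find a bound on $T$, in terms of Lyapunov data and $\overline P(\mu)$, that guarantees the properties in Definition \ref{def:ss}.
\end{problem}

\section{Main Results}
\label{sec:main}
This section first states the stability theorem and compares its condition with that of \cite{HT}. It then gives the two lemmas on which the proof rests. Write $\eb=[e;\xi]$, $\overline g=[g_e;g_\xi]$, and let $\overline J$ be the jump map of $\eb$ in \eqref{eq:jump}.

\begin{assumption}[{\cite[Assumption 4.1]{HT}}]
\label{ass}
There are locally Lipschitz functions $V$ and $W(k,\cdot)$, a continuous function $H\ge0$, a continuous positive definite function $\varrho$, functions $\al_W,\au_W,\al_V,\au_V\in\mathcal K_\infty$, and constants $\lambda_i>0$, $L\ge0$, $\zeta>0$ with the following properties.
\begin{enumerate}
\item For all $k,x,\eb$ and $i$,
\begin{gather}
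\al_W(|\eb|)\le W(k,\eb)\le\au_W(|\eb|),\label{eq:Wb}\\
W(k+1,\overline J(k,x,\eb,r_i))\le\lambda_iW(k,\eb).\label{eq:Wj}
\end{gather}
\item For all $k,x$ and almost all $\eb$,
\begin{equation}
\label{eq:Wf}
\langle\nabla_{\eb}W(k,\eb),\overline g(x,\eb)\rangle\le LW(k,\eb)+H(x).
\end{equation}
\item The bounds $\al_V(|x|)\le V(x)\le\au_V(|x|)$ hold, and for all $k,\eb$ and almost all $x$,
\begin{multline}
\label{eq:Vf}
\langle\nabla V(x),\tilde f(x,e)\rangle\le-\varrho(|x|)-\varrho(W(k,\eb))\\
-H^2(x)+\zeta^2W^2(k,\eb).
\end{multline}
\end{enumerate}
\end{assumption}

\begin{remark}
\label{rem:ass}
The first minus sign in \eqref{eq:Vf} is missing from the statements in \cite{HT}, but it is used in the proofs there, as in \cite{CTN}. The term $-\varrho(W)$ is discarded in the proofs below, so its variant in \cite[Theorem 4.5]{HT} is covered too.

The generalized gradient of a locally Lipschitz function is the convex hull of the limits of its gradients taken outside any given null set \cite[Theorem 2.5.1]{Clarke}. By continuity, \eqref{eq:Wf} and \eqref{eq:Vf} therefore hold everywhere for upper directional derivatives, and they can be integrated along solutions. At $x=0$ the upper directional derivative of $V$ is nonnegative, so \eqref{eq:Vf} with $\eb=0$ gives
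\begin{equation}
\label{eq:H0}
H(0)=0.
\end{equation}
\end{remark}

\subsection{Sufficient Conditions for Stochastic Stability}
Let $\Lambda=\diag(\lambda_i^2)\overline P(\mu)$.

\begin{theorem}
\label{thm:main}
Let the system \eqref{eq:flow}--\eqref{eq:chain} satisfy Assumption \ref{ass} and
\begin{equation}
\label{eq:cond}
\exp(2LT)\,\spr(\Lambda)<1.
\end{equation}
Then the following statements hold for all initial states and all $t\ge0$.
\begin{enumerate}
\item There is a random function $B$, almost surely of class $\mathcal{KL}$, such that $|x(t)|\le B(b_0,t)$. In particular, the system is ASAS.
\item There are $\alpha\in\mathcal K_\infty$ and $\beta\in\mathcal{KL}$ such that
\[
\E\,\alpha(|x(t)|)\le\beta(b_0,t).
\]
\item Suppose also that, for some $c>0$ and all $v\ge0$,
\begin{equation}
\label{eq:growth}
\begin{aligned}
v&\le c\,(1+\al_V(v)),\\
\au_W(v)&\le c\,(1+\al_W(v)).
\end{aligned}
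\end{equation}
Then one can take $\alpha(v)=v$, so the system is ASE.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
See Section \ref{sec:app}.
\end{IEEEproof}

The conditions (17) and (18) of \cite{HT} are $\lb>\sqrt{\|\Lambda\|}$ and
\begin{equation}
\label{eq:mati}
T\le\frac1L\begin{cases}
\eta^{-1}\arctan(\eta\nu),&\zeta>L,\\
\nu,&\zeta=L,\\
\eta^{-1}\arctanh(\eta\nu),&\zeta<L,
\end{cases}
\end{equation}
where, after clearing a denominator,
\[
\eta=\sqrt{\Big|\frac{\zeta^2}{L^2}-1\Big|},\qquad
\nu=\frac{1-\lb^2}{1+\lb^2+2\lb\zeta/L}.
\]
For $L=0$, the bound is understood as a limit.

\begin{proposition}
\label{prop:mati}
If $\lb>\sqrt{\|\Lambda\|}$ and \eqref{eq:mati} holds, then \eqref{eq:cond} holds.
\end{proposition}
\begin{IEEEproof}
Since $T>0$, one has $\lb<1$. Also $\spr(\Lambda)\le\|\Lambda\|<\lb^2$, which settles the case $L=0$. Let $L>0$. Each of the three expressions in \eqref{eq:mati} is at most $\arctanh\nu$. For the first two this follows from $\arctan v\le v\le\arctanh v$, and for the third from $\eta<1$ and convexity. Hence
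\[
LT\le\arctanh\nu<\arctanh\frac{1-\lb^2}{1+\lb^2}=\ln\frac1{\lb},
\]
which gives \eqref{eq:cond}.
\end{IEEEproof}

\begin{remark}
Part 1) of Theorem \ref{thm:main} thus contains \cite[Theorem 4.5]{HT}, and parts 2) and 3) replace \cite[Theorem 4.3]{HT}. Condition \eqref{eq:cond} does not involve the gain $\zeta$. Any induced matrix norm may be used in Proposition \ref{prop:mati}, so the factor $M_R$ in the $1$-norm condition of \cite{HT} can be dropped.
\end{remark}

\subsection{Evolution of the Box Radius}
A \emph{word} is a finite sequence of flows and jumps. A flow of duration $\tau$ has \emph{weight} $\exp(L\tau)$, a jump at rate $r_i$ has weight $\lambda_i$, and the weight of a word is the product of the weights of its entries.

A word sends an initial radius $b\ge0$ to a final radius $\Phi(b)$. If the scalar equation $\dot\xi=g_\xi(\xi)$ has several solutions, the greatest one is used. Then $\Phi$ is nondecreasing, and it bounds the radius along every solution. Set
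\[
\lambda_*=\min\{\tfrac12,\lambda_1,\dots,\lambda_{M_R}\},
\]
and define $\delta\in(0,\frac12]$ by $\lambda_*^{2\delta}=\frac12$.

\begin{lemma}
\label{lem:radius}
Under Assumption \ref{ass}, every word of weight $\omega$ satisfies, for all $b\ge0$,
\begin{align}
\al_W(\Phi(b))&\le\omega\,\au_W(b),\label{eq:r1}\\
\Phi(b)&\le2\omega^\delta b\qquad\text{if }\omega<1.\label{eq:r2}
\end{align}
\end{lemma}
\begin{IEEEproof}
See Section \ref{sec:app}.
\end{IEEEproof}

Write $\lambda(r_i)=\lambda_i$. The word that the system has executed by a time $t\in(t_k,t_{k+1}]$ has weight at most
\[
Z_k=\exp\big((k+1)LT\big)\prod_{j=0}^k\lambda(R_j).
\]

\begin{lemma}
\label{lem:Z}
Under \eqref{eq:cond}, the sum $\Sigma=\sum_{k\ge0}(Z_k^2+Z_k^{2\delta})$ has finite expectation.
\end{lemma}
\begin{IEEEproof}
Let $\pi_i=\lambda_i^2\,\mathbb P\{R_0=r_i\}$. Summing over the paths of the chain gives
\[
\E Z_k^2=\exp\big(2(k+1)LT\big)\,\mathbf 1^{\top}\Lambda^k\pi .
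\]
This decays geometrically by \eqref{eq:cond}. So does $\E Z_k^{2\delta}$, which is at most $(\E Z_k^2)^\delta$ by Jensen's inequality.
\end{IEEEproof}

\begin{remark}[The Quadratic Case]
Theorem 4.5 of \cite{HT} assumes that $\al_W,\au_W$ are linear and that $\al_V,\au_V$ and the term $\varrho(|x|)$ are quadratic. In that case \eqref{eq:r2} is not needed, and the proof ends at once. By \eqref{eq:box} and \eqref{eq:r1}, $W\le c_1\xi(0)Z_k$ on $(t_k,t_{k+1}]$. So \eqref{eq:Vf} gives
\[
\dot V\le-c_2V+c_3\,\xi(0)^2Z_k^2
\]
with positive constants $c_i$. The forcing term is almost surely integrable in time by Lemma \ref{lem:Z}, hence $V\to0$ almost surely. Both conditions in \eqref{eq:growth} also hold in this case.
\end{remark}

\begin{remark}
The law of the channel enters only through Lemma \ref{lem:Z}. If the environment has memory, so that the pair $(R_k,s_k)$ is a finite Markov chain but $R_k$ is not, the same proof applies with $\Lambda$ formed from the transition matrix of the pair.
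\end{remark}

\section{Examples}
\label{sec:examples}
This section compares the two MATI bounds and then shows two limits on what can be proved. None of it is used in the proof of Theorem \ref{thm:main}.

\subsection{The Batch Reactor}
Take the constants reported in \cite[Section V]{HT}, for which $L=17.887$ and all four entries of $\Lambda$ equal $0.2$. Then $\spr(\Lambda)=0.4$, and \eqref{eq:cond} admits every $T\le0.0256$\,s. The MATI reported there is $0.0104$\,s.

\subsection{Failure of Stability in Expectation}
\label{sec:ex1}
Define
\[
w(v)=\frac{v}{(1+v^2)^{9/20}},\qquad
G(v)=\frac{w(v)}{w'(v)}=\frac{10v(1+v^2)}{10+v^2}.
\]
For $v>0$ one has $0<G(v)\le10v$ and $w^2(v)\ge v^2/(1+v^2)$. Moreover,
\begin{equation}
\label{eq:w}
\frac{w(v)}{v^{1/10}}=\Big(\frac{v^2}{1+v^2}\Big)^{9/20}
\end{equation}
is increasing and less than one.

Consider the scalar plant
\[
f(x,u)=-x+m+G(m),\qquad m=\min\{|x|,|x-u|\},
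\]
with $\kappa(\hat x)=\hat x$ and $g_\xi=G$. Then $m=\min\{|x|,|e|\}$ and
\[
\dot{\hat x}=-\hat x,\qquad \dot e=-e+m+G(m).
\]
Thus $\frac{d}{dt}|e|\le G(|e|)$, and the flow preserves \eqref{eq:box} by comparison. Use the box quantizer with rates $r_1=0$ and $r_2=20$. States outside the box are never visited; extend $J_e$ by zero there.

To check Assumption \ref{ass}, take
\[
W=w(|\eb|),\quad V=\frac{\ln(1+x^2)}{122},\quad
\varrho(v)=\frac{v^2}{122(1+v^2)}.
\]
Since $w'G=w$, inequality \eqref{eq:Wf} holds with $L=1$ and $H=0$. Since $|\eb^+|\le2^{-r_i}|\eb|$, the monotonicity of \eqref{eq:w} gives \eqref{eq:Wj} with $\lambda_1=1$ and $\lambda_2=\frac14$. Finally, using $m\le|x|$ and $m\le|\eb|$,
\begin{align*}
V'(x)\tilde f(x,e)&\le\frac{-2x^2+22|x|m}{122(1+x^2)}
\le\frac{-x^2+121m^2}{122(1+x^2)}\\
&\le-\varrho(|x|)+\tfrac{121}{122}W^2\\
&\le-\varrho(|x|)-\varrho(W)+W^2.
\end{align*}
This is \eqref{eq:Vf} with $\zeta=1$.

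Let the rates be independent, with $\mathbb P\{R_k=0\}=0.1$. The row sums of $\Lambda$ are $0.2$ and $0.1125$. Hence $\lb=\frac12$ and $t_k=k/3$ satisfy all the hypotheses of \cite[Theorem 4.3]{HT}.

Now start from $x(0)=e(0)=\xi(0)=b$, with any $b>0$. With probability $10^{-k}$, the first $k$ rates are zero. On that event, $\hat x=0$ and $\dot x=G(x)$ up to time $t_k$, so $w(x(t_k))=w(b)\exp(k/3)$. Since $v\ge w(v)^{10}$ by \eqref{eq:w}, and $\exp(10/3)>28$,
\[
\E|x(t_k)|\ge w(b)^{10}\Big(\frac{\exp(10/3)}{10}\Big)^k\longrightarrow\infty .
\]
The system is therefore not ASE, although it is ASAS by Theorem \ref{thm:main}. Here $\al_W=\au_W=w$, so only the first condition in \eqref{eq:growth} fails.

\subsection{Failure of Stability Without the Box}
\label{sec:ex2}
Suppose that \eqref{eq:box} is dropped and that $J_e$ may be any map satisfying Assumption \ref{ass}. Then the conditions of Proposition \ref{prop:mati} imply neither ASE nor ASAS, as the following system shows.

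Let $\epsilon=5^{-45/2}$, $\kappa(\hat x)=\hat x$, $g_\xi=0$ and
\[
f(x,u)=-2u+\min\{|x|,|x-u|/\epsilon\}.
\]
Then $\dot{\hat x}=-2\hat x$ and $\dot e=\min\{|x|,|e|/\epsilon\}$. For $W=|\eb|$ and $V=x^2$, one has $\dot W\le|x|$ and
\[
\dot V\le-2x^2+4|x||e|\le-\tfrac32x^2+8W^2.
\]
So \eqref{eq:Wf} and \eqref{eq:Vf} hold with $H=|x|$, $L=\zeta=3$ and $\varrho(v)=v^2/2$.

Arrange distinct rates, all with $2^{-r_i}\le\epsilon$, in levels $\ell=0,\dots,44$, with $5^\ell$ rates in level $\ell$. The channel moves from level $\ell$ to a uniformly chosen rate in level $\ell+1$ modulo $45$. Put $e^+=\lambda_ie$, where $\lambda_i=\epsilon$ in level $0$ and $\lambda_i=1$ elsewhere. Then \eqref{eq:Wj} holds and every row sum of $\Lambda$ is $\frac15$. Hence $\lb=\frac12$ and $t_k=k/9$ are admissible, and level $0$ occurs every five time units.

Suppose that $e=a>0$ and $\hat x\ge0$ just before a jump in level $0$. Just after it, $e=\epsilon a$ and $\hat x\ge a/2$. During the next time unit, $e\ge\epsilon a$ and $x\ge\hat x\ge a/15$, so $\dot e\ge a/15$. During the remaining four units, $\dot e\ge e$. Just before the next jump in level $0$, therefore, $\hat x\ge0$ and
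\[
e\ge a\exp(4)/15>3a.
\]
By induction, $x\ge e$ is unbounded on every sample path from such a state.

The stability proofs in \cite{HT} do not invoke \eqref{eq:box}, so they cannot be complete as written. One of their steps treats the random variable $V(x(t_{k+1}))$ as a constant under expectation.

\section{Conclusions}
\label{sec:conclusion}
When the quantization box contains the state, the NCS of \cite{HT} can be analyzed as a cascade from the channel to the radius and from the radius to the plant. Under Assumption \ref{ass} and Markovian data rates, the condition $\exp(2LT)\spr(\Lambda)<1$ then gives almost sure stability by a direct argument. It gives stability in expectation for a suitable $\mathcal K_\infty$ function of $|x|$, and for $|x|$ itself under \eqref{eq:growth}. Without a growth condition, the last conclusion is false.

\section{Appendices}
\label{sec:app}

\begin{IEEEproof}[Proof of Lemma \ref{lem:radius}]
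Run the equations for $\eb$ along the word, starting from $\eb=[0;b]$ and $k=0$, with $x$ replaced by $0$ throughout. The radius is unaffected, because its equations involve neither $x$ nor $e$.

This auxiliary trajectory need not solve the closed loop, but \eqref{eq:Wj} and \eqref{eq:Wf} hold for every $x$ and so apply to it. By \eqref{eq:H0}, they give $\dot W\le LW$ during flows and $W^+\le\lambda_iW$ at jumps. Hence the trajectory does not escape in finite time, and $W$ grows over the word by a factor of at most $\omega$. With \eqref{eq:Wb}, this proves \eqref{eq:r1}. In particular, $\Phi(0)=0$.

For \eqref{eq:r2}, it suffices to show that for every word and every integer $n\ge0$,
\begin{equation}
\label{eq:half}
\omega<\lambda_*^{2n}\quad\Longrightarrow\quad\Phi(b)\le2^{-n}b\ \text{ for all }b\ge0.
\end{equation}
Indeed, choosing $n$ with $\lambda_*^{2n+2}\le\omega<\lambda_*^{2n}$ gives $2^{-n}\le2\omega^\delta$.

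Let $n=0$ and $b>0$. If $\Phi(b)\ge b$, monotonicity gives $\Phi^j(b)\ge b$ for all iterates. Applying \eqref{eq:r1} to the word repeated $j$ times yields $\al_W(b)\le\omega^j\au_W(b)\to0$, which is impossible. Thus $\Phi(b)<b$. In particular, a jump with $\lambda_i<1$ has $r_i\ge1$, so it at least halves the radius.

Let $n\ge1$, and take the shortest prefix of the word whose weight is below $\lambda_*$. Flows have weight at least one, so this prefix ends with a jump having $\lambda_i<1$. The part before that jump has weight in $[\lambda_*,\lambda_*/\lambda_i)\subset[\lambda_*,1)$. By the case $n=0$, the prefix at least halves the radius. Its weight is at least $\lambda_*^2$, so the rest of the word has weight below $\lambda_*^{2n-2}$. Induction on $n$ gives \eqref{eq:half}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:main}]
By Lemma \ref{lem:Z}, one may restrict attention to rate sequences with $\Sigma<\infty$. For $b\ge0$, let $\xi_b(t)$ be the greatest radius started from $b$, and set
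\begin{align*}
d_b(t)&=\zeta^2\max_{|\eb|\le\xi_b(t)}W^2(0,\eb),\\
Y_b&=\au_V(b)+\int_0^\infty d_b(t)\,dt .
\end{align*}
Every solution with $b_0\le b$ has $|\eb(t)|\le\xi_b(t)$, by \eqref{eq:box}. The left side of \eqref{eq:Vf} does not depend on $k$, so that inequality may be used with $k=0$ at all times. This gives
\begin{equation}
\label{eq:diss}
\dot V\le-\varrho(|x|)+d_b(t)\qquad\text{for almost all }t.
\end{equation}

By \eqref{eq:r1}, $d_b$ is bounded on each interval $(t_k,t_{k+1}]$. If $Z_k<1$, then \eqref{eq:r2} gives $\xi_b\le2bZ_k^\delta$ on that interval. The function $W(0,\cdot)$ vanishes at zero and is Lipschitz on $\{|\eb|\le2b\}$, so there is a deterministic constant $C_b$ with
\begin{equation}
\label{eq:small}
d_b\le C_bZ_k^{2\delta}\quad\text{on }(t_k,t_{k+1}]\quad\text{if }Z_k<1.
\end{equation}
Since $\Sigma<\infty$, this applies to all but finitely many $k$, and $Y_b<\infty$ for every $b$. As $b\downarrow0$, \eqref{eq:r1} gives $d_b\downarrow0$ pointwise. Hence $Y_b\to0$ by dominated convergence.

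\emph{Part 1).} Integrating \eqref{eq:diss} gives
\begin{equation}
\label{eq:energy}
V(x(t))+\int_0^t\varrho(|x(\tau)|)\,d\tau\le Y_b.
\end{equation}
For $t>0$, there is consequently a time in $[t/2,t]$ at which $|x|$ is at most
\[
\sigma_b(t)=\max\big\{v\in[0,\al_V^{-1}(Y_b)]:\varrho(v)\le2Y_b/t\big\}.
\]
Integrating \eqref{eq:diss} from that time to $t$ gives
\begin{equation}
\label{eq:tail}
V(x(t))\le\au_V(\sigma_b(t))+\int_{t/2}^\infty d_b(\tau)\,d\tau .
\end{equation}
The right side is the same for all solutions with $b_0\le b$. It tends to zero as $t\to\infty$, because $\varrho$ is continuous and positive definite and $d_b$ is integrable.

Let $B(b,t)$ be the supremum of $|x(t')|$ over all $t'\ge t$ and all solutions with $b_0\le b$. It is measurable, being a countable supremum of functions of finitely many rates. It is monotone in each argument, it is at most $\al_V^{-1}(Y_b)$ by \eqref{eq:energy}, and it tends to zero as $t\to\infty$ by \eqref{eq:tail}. Thus $B\in\mathcal{KL}$.

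\emph{Part 2).} Suppose that $\alpha\in\mathcal K_\infty$ satisfies
\begin{equation}
\label{eq:dom}
\E\,\alpha(B(b,0))<\infty\qquad\text{for all }b.
\end{equation}
Then $\beta(b,t)=\E\,\alpha(B(b,t))$ is of class $\mathcal{KL}$ by dominated convergence, and it is the required bound.

To find such an $\alpha$, choose $0=a_0<a_1<\cdots\to\infty$ with $\mathbb P\{B(n,0)>a_n\}\le2^{-n}$. Let $\alpha$ be piecewise linear with $\alpha(a_n)=n$. Since $B(b,0)\le B(n,0)$ for $n\ge b$,
\[
\E\,\alpha(B(b,0))\le\sum_{n\ge0}\mathbb P\{B(b,0)>a_n\}\le b+3.
\]

\emph{Part 3).} If $Z_k\ge1$, the second condition in \eqref{eq:growth} and \eqref{eq:r1} give, on $(t_k,t_{k+1}]$,
\[
d_b\le\zeta^2\au_W(\xi_b)^2\le\zeta^2c^2\big(1+\au_W(b)\big)^2Z_k^2.
\]
Together with \eqref{eq:small}, this yields $Y_b\le\au_V(b)+C_b'T\Sigma$ for a deterministic constant $C_b'$. Hence $\E Y_b<\infty$ by Lemma \ref{lem:Z}. The first condition in \eqref{eq:growth} gives $B(b,0)\le\al_V^{-1}(Y_b)\le c(1+Y_b)$. So \eqref{eq:dom} holds with $\alpha(v)=v$.
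\end{IEEEproof}

\end{document}
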